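# SHRINKAGE EFFICIENCY BOUNDS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the efficiency bound of Hansen (2015, *Econometric Theory* 31, 860–879). The setting is estimation of a normal mean with identity covariance in dimension $p\ge 3$. The bound is the smallest quadratic risk, at a given mean, among orthogonally invariant estimators that satisfy the conditions of Efron and Morris (1976). We use one formula for the logarithmic derivative of the noncentral chi-square density and the factorization of one quadratic. The only property of that density taken as known is its series definition.

## 1. INTRODUCTION

Suppose that $X\sim \mathrm N(\theta,\mathbf I_p)$ with $p\ge3$, and write $Q=\|X\|^2$ and $\psi=\|\theta\|^2$. A shrinkage function $\phi:[0,\infty)\to[0,\infty)$ determines an estimator of $\theta$,

$$\delta_\phi(X)=\left(1-\frac{\phi(Q)}{Q}\right)X, \tag{1}$$

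whose risk is

$$R_p(\psi,\delta_\phi)=\mathrm E\|\delta_\phi(X)-\theta\|^2. \tag{2}$$

James and Stein (1961), Baranchik (1970), and Efron and Morris (1976) gave successively wider conditions under which (1) is minimax. Hansen (2015, Thm. 2), extending the univariate study of Magnus (2002), computed the infimum of (2) over the Efron–Morris class at each $\psi$.

Hansen's proof, the only one we know, writes the risk as a quadratic in $\phi$ and truncates the unconstrained minimizer $\phi^*$. It imports three results: an expectation identity of Bock (1975), a monotonicity theorem for ratios of power series, and the large-argument expansion of modified Bessel functions. A further calculation combines three tail integrals into the final formula.

We keep the truncation and prove the full theorem without these three results or that calculation. The formula $\phi^*=p-2-2qf'/f$, where $f$ is the density of $Q$, does two jobs: it gives the risk, and it shows that the tail integrand is a derivative. The required shape of $\phi^*$ comes from a single observation. After multiplication by a positive function, $\phi^*-a$ is a power series whose coefficients have the signs of a quadratic in the index. For $a\geq0$ this allows at most one sign change, which yields monotonicity together with the existence and uniqueness of the truncation points.

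The tools are classical. Conditioning the risk on a maximal invariant is used by Moors (1985), Marchand and Perron (2001), and Kortbi and Marchand (2012). Writing a marginal score as the conditional mean of a joint score is Fisher's identity. The formula for $f'/f$ appears in an equivalent form at the end of Hansen's proof, and in Bessel notation in Yu (2011, eqn. (8)). Dividing a series by a power chosen at a sign change is Laguerre's device for proving Descartes' rule of signs (see Pólya and Szegő, 1976, Part V). It is closely related to the ratio theorem of Biernacki and Krzyż (1955). Our contribution is the shorter route to Hansen's theorem.

## 2. RISK

Fix $\theta$. The noncentral chi-square density with $k$ degrees of freedom is

$$f_k(q,\psi)=e^{-(q+\psi)/2}\,2^{-k/2}q^{k/2-1}\sum_{j=0}^\infty\frac{(\psi q/4)^j}{j!\,\Gamma(k/2+j)},\qquad q>0. \tag{3}$$

Thus $Q$ has density $f(q)=f_p(q,\psi)$. Suppressing $p$ and $\psi$ in Hansen's notation, set

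$$\phi^*(q)=q-\psi\,\frac{f_{p+2}(q,\psi)}{f_p(q,\psi)},\qquad h^*(q)=\frac{\phi^*(q)}{q}.$$

By (3), $f(q)=q^{p/2-1}e^{-q/2}M(q)$, where $M(q)=\sum_{j\ge0}b_jq^j$ is entire, $b_0>0$, and

$$\psi b_{j-1}=2j(2j+p-2)\,b_j,\qquad j\ge1. \tag{4}$$

Differentiating $M$ term by term and comparing with (3) gives $\psi f_{p+2}(q,\psi)=2q^{p/2}e^{-q/2}M'(q)$. Hence

$$\phi^*(q)=q-2q\,\frac{M'(q)}{M(q)}=p-2-2q\,\frac{f'(q)}{f(q)}. \tag{5}$$

The middle expression extends $\phi^*$ and $h^*$ continuously to the origin, with $\phi^*(0)=0$ and $h^*(0)=1-\psi/p$.

We first derive Hansen's risk representation for bounded $\phi$, the only case needed.

**THEOREM 1.** *For $p\ge3$ and bounded Borel $\phi$,*

$$R_p(\psi,\delta_\phi)=p+\int_0^\infty\left(\phi(q)^2-2\phi(q)\phi^*(q)\right)q^{-1}f(q)\,dq, \tag{6}$$

*and the integral converges absolutely.*

**Proof.** In polar coordinates $x=\sqrt q\,u$, the joint density of $Q$ and $X/\|X\|$ is

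$$g(q,u)=\tfrac12(2\pi)^{-p/2}q^{p/2-1}e^{-\|\sqrt q\,u-\theta\|^2/2},$$

so $2q\,\partial g/\partial q=\big(p-2-x^\top(x-\theta)\big)g$. Integrate over the unit sphere, which is compact, and divide by $f(q)$. By (5),

$$\mathrm E\left[X^\top(X-\theta)\mid Q=q\right]=p-2-2q\,\frac{f'(q)}{f(q)}=\phi^*(q).$$

Now take expectations, conditioning on $Q$ in the last term, in

$$\|\delta_\phi(X)-\theta\|^2=\|X-\theta\|^2+\frac{\phi(Q)^2-2\phi(Q)X^\top(X-\theta)}{Q}.$$

All terms are integrable, since $\mathrm E\,Q^{-1}<\infty$ for $p\ge3$ and $|X^\top(X-\theta)|/Q\le1+\sqrt{\psi/Q}$. ∎

The next lemma gives the shape of $\phi^*$. Throughout, $c=2(p-2)$.

**LEMMA 1.** *Let $p\ge3$ and $\psi\ge0$. There is a smallest $q_1\ge0$ with $h^*(q_1)\ge0$, and a unique $q_2>0$ with $\phi^*(q_2)=c$. The function $\phi^*$ is negative on $(0,q_1)$, zero at $q_1$, and strictly increasing on $[q_1,\infty)$. In particular, $q_1<q_2$.*

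The proof is in the Appendix. Hansen's corresponding lemma states that $h^*$ increases on the whole half-line and finds its limit. Neither fact is needed here.

## 3. EFFICIENCY BOUNDS

The Efron–Morris class $\Phi$ consists of the functions $\phi$ such that¹

(a) $0\le\phi(q)\le c$ for all $q\ge0$;

(b) $\zeta(q)=q^{(p-2)/2}\phi(q)/(c-\phi(q))$ is nondecreasing on the set where $\phi<c$;

(c) once $\phi$ takes the value $c$, it remains equal to $c$.

Efron and Morris (1976, Thm. 3) showed that $\delta_\phi$ is minimax for $\phi\in\Phi$. This motivates the class but is not used below. The efficiency bound is

$$R_p(\psi)=\inf_{\phi\in\Phi}R_p(\psi,\delta_\phi).$$

For each $q$, the quadratic $t^2-2t\phi^*(q)$ is minimized over $t\in[0,c]$ at the point nearest to $\phi^*(q)$. By Lemma 1, that point is

$$\phi^{**}(q)=\begin{cases}0,& q<q_1,\\ \phi^*(q),& q_1\le q\le q_2,\\ c,& q>q_2.\end{cases} \tag{7}$$

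So by (6), no Borel function satisfying (a) has smaller risk than $\phi^{**}$. Lemma 1 also shows that $\phi^{**}$ is nondecreasing. This gives (c), and it gives (b) because $t/(c-t)$ is nonnegative and increasing on $[0,c)$. Thus $\phi^{**}\in\Phi$ and

$$R_p(\psi)=R_p(\psi,\delta_{\phi^{**}}). \tag{8}$$

Evaluating the right side yields Hansen's theorem.

**THEOREM 2** (Hansen, 2015). *For every $p\ge3$ and $\psi\ge0$, the infimum of the risk of (1) over $\phi\in\Phi$ is attained by (7) and equals*

$$R_p(\psi)=p-8(p-2)f_p(q_2,\psi)-\int_{q_1}^{q_2}\phi^*(q)^2q^{-1}f_p(q,\psi)\,dq, \tag{9}$$

*where $q_1$ is the smallest $q\ge0$ with $h^*(q)\ge0$, and $q_2$ is the unique $q>0$ with $\phi^*(q)=2(p-2)$.*

The evaluation is carried out in the Appendix.

As an illustration, take $p=3$ and $\psi=0$. Then $\phi^*(q)=q$, $q_1=0$, and $q_2=2$, so

$$R_3(0)=3-8f_3(2,0)-3\,\mathrm P(\chi_5^2\le2)\approx0.887.$$

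The James–Stein estimator has risk 2 at the origin. Its regret there is therefore about 1.113, in agreement with Hansen (2015, Table 2).

## 4. CONCLUSION

Hansen's bound for the Efron–Morris class follows from identity (5) and recursion (4). The identity also explains the form of (9). The cap $2(p-2)$ is exactly the level at which the risk integrand becomes a multiple of $f'$, so the whole upper tail contributes one value of the density.

## NOTE

1. Every $\phi\in\Phi$ is Borel. By (c), the set where $\phi<c$ is an interval, possibly empty. At its positive points $\phi=c\zeta/(\zeta+q^{(p-2)/2})$, and $\zeta$ is monotone.

## APPENDIX

**Proof of Lemma 1.** If $\psi=0$, then $\phi^*(q)=q$ and the lemma is immediate. Let $\psi>0$, so that every $b_j$ is positive, and fix a level $a\ge0$. By (5) and (4),

$$\psi M(q)\big(\phi^*(q)-a\big)=\sum_{j=0}^\infty P(j)\,b_jq^j,\qquad P(j)=2j(2j+p-2-\psi)-a\psi. \tag{A.1}$$

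Since $P(0)\le0$, the quadratic factors as $P(j)=4(j-r)(j+s)$ with real $r,s\ge0$. Dividing (A.1) by $4q^r$ gives

$$\sum_{j=0}^\infty (j+s)\,b_j\,(j-r)q^{j-r}.$$

For any real $\alpha$, the function $\alpha q^\alpha$ is nondecreasing on $(0,\infty)$, and it increases strictly to infinity if $\alpha>0$. The sum is therefore strictly increasing and unbounded above, and it is continuous. Let $t_a$ be its zero, or $t_a=0$ if it has none. Then

$$\phi^*(q)-a\ \text{ has the sign of }\ q-t_a\qquad\text{for all } q>0. \tag{A.2}$$

Each assertion now follows from a choice of $a$.

Take $a=c$. Since $\phi^*(0)=0<c$, we have $t_c>0$, and $q_2=t_c$ is the unique positive solution of $\phi^*=c$.

Take $a=0$. If $\psi>p$, then $h^*(0)<0$, so $t_0>0$ and $q_1=t_0$. If $\psi\le p$, then $h^*(0)\ge0$ and no coefficient in (A.1) is negative, so $q_1=0=t_0$. In both cases $\phi^*$ is negative on $(0,q_1)$, zero at $q_1$, and positive afterward.

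Finally, for $q>q_1$ take $a=\phi^*(q)$. Then $t_a=q$, so (A.2) shows that $\phi^*$ exceeds $\phi^*(q)$ at every point to the right of $q$. ∎

**Proof of Theorem 2.** By (8), it suffices to evaluate (6) at $\phi^{**}$. The integrand is zero on $(0,q_1)$ and equals $-\phi^*(q)^2q^{-1}f(q)$ on $(q_1,q_2)$. On $(q_2,\infty)$, identity (5) and $c=2(p-2)$ show that it equals

$$c\big(c-2\phi^*(q)\big)q^{-1}f(q)=4c\,f'(q).$$

This is integrable by Theorem 1, so $f$ has a limit at infinity. The limit is zero because $f$ is a density. The tail therefore contributes $-4cf(q_2)=-8(p-2)f_p(q_2,\psi)$, which gives (9). ∎
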